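# Trade-offs between Open and Closed Online TSP on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online traveling salesperson problem (TSP) on the line, a unit-speed server visits requests that are released over time. The best deterministic competitive ratio is about 1.640 if the server must finish at the origin (closed variant) and about 2.035 if it may finish anywhere (open variant). We ask what a single deterministic algorithm can guarantee when it is not told which variant applies.

We show that the two optimal ratios are incompatible and determine both ends of the trade-off exactly. For every closed ratio $\alpha$ between $(9+\sqrt{17})/8\approx1.640$ and $(3+\sqrt{57})/6\approx1.758$, the best possible open ratio is $\max\{6-2\alpha,\,5/2\}$. In particular, optimality for the closed variant forces an open ratio of $(15-\sqrt{17})/4\approx 2.719$. For every open ratio between the optimum and 2.065, we determine the best possible closed ratio, which is about 1.859 at the optimum. The trade-off remains undetermined only for closed ratios between about 1.758 and 1.836.

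## 1 Introduction

In online TSP on the line, a server starts at the origin, moves with at most unit speed, and learns of each request at its release time. The *open* variant asks to minimize the time at which the last request is served. In the *closed* variant, the clock runs until the server is also back at the origin.

Ausiello et al. [1] gave a $7/4$-competitive algorithm for the closed variant and a $7/3$-competitive algorithm for the open one. Bjelde et al. [4] settled both variants for deterministic algorithms. The optimal closed ratio is $\alpha_0=(9+\sqrt{17})/8$, matching a lower bound from [1]. The optimal open ratio is $\beta_0\approx2.0346$, the second-largest root of $9\beta^4-18\beta^3-78\beta^2+210\beta-107$.

The two optimal algorithms of [4] behave differently. One prefers to serve the farther side first, while the other prefers the older request. We ask whether this difference is necessary: *does the server need to know whether it has to return?* Call an algorithm *$(\alpha,\beta)$-competitive* if its trajectory is $\alpha$-competitive for the closed objective and, at the same time, $\beta$-competitive for the open objective. We are not aware of earlier work on such simultaneous guarantees for online TSP.

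### 1.1 Our results

All results concern deterministic algorithms on the real line (cf. Table 1).

**Small closed ratios.** Near the closed optimum the trade-off is linear, and at $7/4$ it becomes flat. Let $\alpha_1=(3+\sqrt{57})/6\approx1.758$.

**Theorem 1.** *Let $\alpha_0\le\alpha\le\alpha_1$. An $(\alpha,\beta)$-competitive algorithm exists if and only if $\beta\ge\max\{6-2\alpha,\,5/2\}$.*

Thus not even the earlier ratios $7/4$ and $7/3$ can be achieved by one algorithm.

**Small open ratios.** For $\beta\in[\beta_0,2.065]$, put $\tau(t)=2(\beta-1)+(\beta-2)t$. Define $\kappa>0$ and $g(\beta)$ by

$$(\beta-1)(2\kappa+1)=3+\frac{\kappa}{\tau(\kappa)},\qquad g(\beta)=1+\frac{\tau(\kappa)+\kappa+2}{2\tau(\kappa)+2}.$$

**Theorem 2.** *Let $\beta_0\le\beta\le2.065$. An $(\alpha,\beta)$-competitive algorithm exists if and only if $\alpha\ge g(\beta)$.*

Table 1: Tight bounds for simultaneous guarantees.

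| Required ratio | Best possible ratio for the other variant |
|---|---|
| closed $\alpha_0\approx1.640$ (optimal) | open $(15-\sqrt{17})/4\approx2.719$ |
| closed $\alpha\in[\alpha_0,7/4]$ | open $6-2\alpha$ |
| closed $\alpha\in[7/4,\alpha_1]$ | open $5/2$ |
| open $\beta\in[\beta_0,2.065]$ | closed $g(\beta)$ |
| open $\beta_0\approx2.035$ (optimal) | closed $g(\beta_0)\approx1.859$ |

For $\alpha_1<\alpha<g(2.065)\approx1.836$ we do not determine the best open ratio. The theorems only place it between $2.065$ and $5/2$. Our analyses are self-contained, so they also give shorter proofs of the two TSP upper bounds of [4].

### 1.2 Further related work

In general metric spaces, the optimal deterministic closed ratio is 2 [1], and Bonifaci and Stougie [6] gave a $(1+\sqrt2)$-competitive algorithm for the open variant. On the half-line, Blom et al. [5] proved a tight closed ratio of $3/2$, and Baligács et al. [2] placed the open ratio between 1.646 and 1.75. Chen et al. [7] studied randomized algorithms for the closed variant on the line. Birx et al. [3] adapted the open lower bound of [4] to Dial-a-Ride. Some ideas in [4] go back to Lipmann [8]. Simultaneous guarantees for two objectives have been studied in scheduling, for example by Stein and Wein [9].

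## 2 Problem definition and notation

An instance is a finite set of requests $(q;t)$ with position $q\in\mathbb R$ and release time $t$. We assume $t\ge|q|$, since an algorithm can disregard a request until time $|q|$ and this changes neither optimum. A request is *pending* if it is released but unserved. We often name a request by its position.

The server is at $p_t$ at time $t$, with $p_0=0$. Both $t+p_t$ and $t-p_t$ are nondecreasing. As in [4], $\mathrm{move}(q)$ denotes a move to $q$ at unit speed, and $\oplus$ denotes concatenation.

The open cost $F_o$ of an algorithm is the time of its last service. Its closed cost $F_c$ is the first time from $F_o$ on at which it is at the origin. The optimal offline costs are $O$ and $C$, respectively. An algorithm is $(\alpha,\beta)$-competitive if $F_c\le\alpha C$ and $F_o\le\beta O$ on every instance. Throughout,

$$a=\alpha-1,\qquad b=1-a,\qquad \lambda=\frac{2a}{2a-1},\qquad c=\beta-1,\qquad \varepsilon=\beta-2 .$$

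We use the following bounds without further mention.

**Observation 1.** Every release time is at most $O$. If two requests at distance $D$ are both released at time $t$ or later, then $O\ge t+D$. If the convex hull of the requests and the origin contains $[-x,y]$ or $[-y,x]$, where $0\le x\le y$, then $O\ge2x+y$ and $C\ge2x+2y$.

## 3 Algorithm for small closed ratios

We first explain the value $6-2\alpha$. Suppose that a very old request is pending next to the origin, the server is at $p>0$, and $(t;t)$ is released. Then $O\approx t$ and $C\approx2t$. Serving the old request first gives closed cost about $3t+p$, which is affordable only if $p\le(2a-1)t$. For larger $p$ the server must go outward first, at open cost about $3t-p$. At the threshold this equals $(6-2\alpha)t$.

The algorithm therefore goes back for old requests when the closed objective allows it. It does so by a *fixed move*, that is, a route that ends at the origin and is completed regardless of new requests. If the server is at the origin and not in a fixed move, it waits until a request is pending. It then begins a *trip* to the side of a farthest pending request. The trip ends on return to the origin or, if a fixed move is started, with that move.

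During a trip we mirror the line so that the chosen side is positive, and use the following current values:

- $p$ is the position of the server.
- $y$ is the maximum of $p$ and all pending positions.
- $-x$ is the minimum of $0$ and all pending positions.
- $\ell$ is the largest value of $y$ so far in this trip. It is not updated during a fixed move.

> **Algorithm 1.** At each time $t$ of a trip, outside fixed moves, apply the first rule that fits.
>
> **(A)** If $x>\ell$ and $t+p\le4a\ell$, start the fixed move $\mathrm{move}(0)$.
>
> **(B)** If $x>\ell$, start the fixed move $\mathrm{move}(y)\oplus\mathrm{move}(0)$.
>
> **(C)** If a request at $y>p$ is released at time $t$, and $y\ge2x$, $p+x>0$ and $t+p+2x\le a(t+y+2x)$, start the fixed move $\mathrm{move}(-x)\oplus\mathrm{move}(0)$.
>
> **(D)** If $y>p$ or $t+p<\lambda x$, move right at unit speed, or wait if $p=\ell$.
>
> **(E)** Move left at unit speed.

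A trip begins with $x\le\ell$, so every fixed move is triggered by a release. Also, $\ell$ is always the position of a request.

Rules (D) and (E) extend the half-line algorithm of Blom et al. [5]. The preference for the farther side and the threshold $\lambda x$ come from the safe tour and Fact 1 of [4]. Rule (C) protects the open objective.

**Theorem 3.** *For $\alpha_0\le\alpha\le7/4$, Algorithm 1 is $(\alpha,6-2\alpha)$-competitive.*

This gives the upper bounds of Theorem 1, where for $\alpha>7/4$ we run the algorithm with parameter $7/4$. All proofs are in the appendices.

## 4 Lower bounds

Both lower bounds rest on a deadline for leaving one side while a request waits on the other. If the server misses the deadline, the adversary releases a request farther out on the server's side, at the last moment at which the server cannot afford to ignore it. After serving it, the server has missed the next deadline too. The old request then waits for arbitrarily many rounds.

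**Lemma 4.** *Consider an $(\alpha,\beta)$-competitive algorithm with $3/2<\alpha<2$. Suppose that it serves a request at $y>0$ at time $t$ while a request at $-x<0$ is pending. Suppose also that the tour $\mathrm{move}(-x)\oplus\mathrm{move}(y)$, started at time 0, serves all requests released so far. Assume that*

*(i) $\alpha\le\alpha_1$ and $\beta<\max\{6-2\alpha,5/2\}$, or*

*(ii) $2<\beta\le2.065$ and $y\ge x/4$.*

*Then $t+y\le\min\{a(2x+2y),\,c(2x+y)\}$. The mirrored statement also holds.*

For Theorem 1 we place two requests so that either order of service misses the deadline. For Theorem 2 we first run the alternating construction of [4, Section 4]. It forces the server far from the origin early on, which one more request exploits for the closed objective.

**Theorem 5.** *If $\alpha_0\le\alpha\le\alpha_1$, every $(\alpha,\beta)$-competitive algorithm has $\beta\ge\max\{6-2\alpha,5/2\}$.*

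**Theorem 6.** *If $\beta_0\le\beta\le2.065$, every $(\alpha,\beta)$-competitive algorithm has $\alpha\ge g(\beta)$.*

## 5 Algorithm for small open ratios

Let $\beta\in[\beta_0,2.065]$ and $\alpha=g(\beta)$, and put $\gamma=\kappa/\tau(\kappa)$ and $\mu=\tau(\kappa)-\kappa$.

The *extremes* are the farthest pending requests to the left and to the right of the server, with ties broken in favor of the older request. Serving them serves all pending requests. A request can become an extreme only at its release. Simultaneous releases are processed one by one.

The operation $\mathrm{approach}(v,s)$ moves the server toward the origin at unit speed, waiting there if it arrives, until the first time $t$ with $t+|v-p_t|=s$. It then executes $\mathrm{move}(v)$. If at time $t$ we decide to serve the extreme $u$ before the extreme $w$, we plan to reach $u$ at time

$$A=\max\{\,t+|u-p_t|,\ \ |u|/\gamma,\ \ |u|+\mu|w|\,\}.$$

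The third term is included only if $w$ exists and $uw<0$.

**Definition 7.** Let $D=|u-w|$ and let $t_w$ be the release time of $w$. The order $(u,w)$ is *safe* if

$$A+D-t_w\le\min\{\,c(t_w+D),\ a(t_w+D+|u|)\,\}.$$

Safety bounds our delay at $w$ in case an optimal tour uses the opposite order.

> **Algorithm 2.** Whenever a new extreme is released, replace the current plan.
>
> 1. If there is one extreme $u$, execute $\mathrm{approach}(u,A)\oplus\mathrm{move}(0)$.
> 2. Otherwise, let $u$ be the older extreme and $w$ the new one. If $(u,w)$ is not safe, exchange them and recompute $A$. Execute $\mathrm{approach}(u,A)\oplus\mathrm{approach}(w,\max\{A+D,|w|/\gamma\})\oplus\mathrm{move}(0)$.

The preference for the older extreme, the retreat toward the origin, and the open half of the safety condition are taken from [4, Section 5]. For $\beta=\beta_0$, our $\gamma$ is the speed bound of their Lemma 11. An explicit speed limit also appears in [2]. The main step is to show that the closed half of the safety condition can be met as well.

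**Lemma 8.** *Algorithm 2 always chooses a safe order.*

**Theorem 9.** *For $\beta_0\le\beta\le2.065$, Algorithm 2 is $(g(\beta),\beta)$-competitive.*

Together with Theorem 6, this proves Theorem 2.

## A Proofs of Section 3

The assumption $\alpha\ge\alpha_0$ gives $4a^2\ge a+1$, or equivalently $\lambda\le4a+2$. Whenever rule (D) is applied with $t+p<\lambda x$, we have $x\le\ell$ and thus

$$t+p<a(2x+2\ell)+2\ell\le aC+2\ell. \tag{1}$$

### The closed ratio

Requests at the origin do not influence the server. They are served by its last return or at their release, so we discard them here.

Fix an optimal closed tour. Its *excursions* are the maximal time intervals it spends away from the origin. Assign to each request an excursion that serves it, and call requests *independent* if their excursions are distinct. Consider a nonempty independent set whose distances from the origin sum to $N/2$. Then $C\ge N$. If all its requests are released at time $t$ or later, and the one in the earliest excursion has distance $h$, then

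$$C\ge t+N-h\ge t+N/2. \tag{2}$$

A trip of Algorithm 1 is *plain* if it uses neither (A) nor (C), and the server moves straight out and straight back without waiting. It then serves a pending request at its turning point, which we call its *tip*. A plain trip serves everything that is pending on its side when it starts.

The *tail* is the longest final part of the algorithm's tour that consists of consecutive plain trips with independent tips. It may be empty. Let it start at time $e$ and have length $V$. Then $F_c=e+V$ and $V\le C$. From now on, "tip" means a tip of the tail.

**Lemma 10.** *Suppose that the server moves by rule (E) just before time $t$. Then $F_c\le\alpha C$ in each of the following cases.*

*(a) We have $t=e$, and some tip lies on the side from which the server arrives.*

*(b) From time $t$, the server moves straight to a pending request at $z>p_t$ and straight back to the origin, arriving at time $e$. This request and the tips are independent.*

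*Proof.* Let $p=p_t$, and let $x$ denote its value just before $t$. Then $t+p\ge\lambda x$, and nothing is pending to the right of the server just before $t$.

Consider the tips, together with $z$ in case (b). Those on the right are released at time $t$ or later, and there is at least one. At most one on the left is released before $t$, and its distance is at most $x$. Let $U\le2x$ be twice the total distance of those released before $t$, and define $N$ likewise for the others. Then $F_c=t-p+U+N$. By (2) and $C\ge U+N$,

$$\alpha C=2aC+bC\ge2a(t+N/2)+b(U+N-2p)=F_c+(2a-1)(t+p)-aU\ge F_c.\qquad\square$$

*Proof of Theorem 3, closed ratio.* We distinguish what happens just before time $e$.

**(Case 1)** *We have $e=0$, or the server waits at the origin.* All tips are released at time $e$ or later. By (2), $F_c\le C+V/2\le3C/2$.

**(Case 2)** *A fixed move (A) ends.* Then $e\le4a\ell\le aC$.

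**(Case 3)** *A fixed move (C) ends.* With the values at its start, $e\le a(t+y+2x)$. If $x=0$ or no tip shares the excursion of $-x$, then $V\le C-2x$. Since $C\ge t+y$, we also have $e\le aC+2x$.

Otherwise the excursion of $-x$ serves a tip. That tip is released after $t$, because the fixed move serves everything pending on the left at time $t$. Whichever of the excursions of $-x$ and $y$ comes first,

$$C\ge t+\min\{2y,\,y+2x\}=t+y+2x .$$

Hence $e\le aC$.

In the remaining cases, a trip $Q$ that uses neither (A) nor (C) ends at time $e$. Let $\ell$ denote its final value, and let $z\le\ell$ be the point at which the last uninterrupted leftward run of $Q$ starts.

**(Case 4)** *The excursion of some tip reaches $z$.* If $Q$ ends by rule (E), Lemma 10(a) applies. Otherwise rule (B) is applied at some time $t$, with values $p\le y\le z$, and $e=t-p+2y$.

All tips are released at time $t$ or later. Indeed, $Q$ serves everything pending on the right at time $t$. The first tip on the left is farther away than $\ell$, while no request pending there just before $t$ is. Later tips on the left are released after $e$. With $h$ as in (2), we get

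$$F_c-C\le2y+h-p.$$

Suppose that the excursion of some tip reaches $\ell$. Then two tips, one on each side, have excursions of duration at least $2\ell$. At least one of these is not the earliest excursion of a tip. So $C\ge2h+2\ell$ and $C\ge t+h+2\ell$. As rule (A) did not apply,

$$F_c-C\le C/2+\ell\qquad\text{and}\qquad F_c-C\le C-t-p<C-4a\ell.$$

Eliminating $\ell$ gives $F_c-C\le\frac{2a+1}{4a+1}\,C\le aC$.

Otherwise there are three distinct excursions: that of the request at $\ell$, that of a tip which reaches $z$, and that of a tip at distance at least $\max\{h,\ell\}$. Hence $C\ge2\ell+2y+2h$, and $F_c-C\le C/2$.

**(Case 5)** *No excursion of a tip reaches $z$.* No tip shares the excursion of the request at $\ell$, so $V\le C-2\ell$. We may therefore assume $e>aC+2\ell$.

Just before the last leftward run of $Q$, the value $t+p$ is close to $e$. By (1), the server is then moving right toward a pending request, which must lie at $z$. Let this rightward run start at time $t_1$ and position $p_1$, so that $e=t_1-p_1+2z$.

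- If $Q$ begins at $t_1$, it is plain and could be added to the tail, a contradiction.
- If the server waits just before $t_1$, then $p_1$ is the value of $\ell$ at that time. Now (1) gives $t_1+p_1\le aC+2p_1$, so $e\le aC+2z$, a contradiction.
- Otherwise the server moves by rule (E) just before $t_1$, and Lemma 10(b) applies. $\square$

### The open ratio

Since $a\le3/4$, we have $6-2\alpha\ge5/2$ and $\lambda\le5$.

**Lemma 11.** *Suppose that a fixed move ends at time $s$. Let $y'\ge x'$ be the distances of the farthest requests then pending on the two sides, with $0$ for an empty side. Then $s+y'\le\frac52O$. If $x'>0$, then also $s+2y'+x'\le\frac52O$.*

*Proof.* Let the move start at time $t$. Put $d=\ell$ for (A) and (B), and $d=x$ for (C). The request that triggered the move is still pending, so $y'\ge d$ and $O\ge2\max\{d,x'\}+y'$.

For (A) we have $y'\le s\le3d\le O$. This gives $2y'+x'\le\frac32(2\max\{d,x'\}+y')\le\frac32O$, and both claims follow.

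For (B) we have $s\le t+2d$, and for (C) we have $s\le a(2t+2d)$. In both cases $s\le\frac32t+2d$, which proves the first claim. The farthest request pending on each side at time $s$ is released at time $t$ or later. So if $x'>0$,

$$s+2y'+x'\le t/2+(t+x'+y')+(2d+y')\le\tfrac52O.\qquad\square$$

*Proof of Theorem 3, open ratio.* Let $t^*\le O$ be the last release time. Suppose that after $t^*$ the condition $t+p<\lambda x$ prolongs a trip. That trip ends at time $\lambda x$, so $F_o=(\lambda+1)x\le6x\le2O$. We may thus assume that this does not happen. If a fixed move starts at or is in progress at $t^*$, Lemma 11 bounds $F_o$.

Otherwise we may assume that the server is on a trip at time $t^*$, with values $p,y,x$, and that some request is pending. The server moves straight to $y$ and then left to the last request $w\in[-x,y]$. Hence

$$F_o=t^*+(y-p)+(y-w).$$

This is at most $2O$ if $y=p$ or $w=y$, so assume neither holds. Let $t_y\ge y$ be the release time of a request pending at $y$. If $w$ is released at time $t_y$ or later, then $O\ge2y-w$ and $F_o\le2O$. If $y<2x$, then $2y+x\le\frac32O$ and $F_o\le\frac52O$. So assume that $y\ge2x$ and that $w$ is released before $t_y$.

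Suppose that the current trip began at a time $s>t_y$. Then $w<0$, since otherwise it would be served on the way to $y$. Requests were thus pending on both sides just before $s$, so a fixed move ended at $s$. As $F_o=s+2y-w$, Lemma 11 applies.

Otherwise the server has been moving right since $t_y$, and rule (C) was not applied at $t_y$. Let $p$ and $x$ now denote the values at $t_y$. We have $-x\le w<p<y$ and $y\ge2x$, so the last condition of (C) failed. Therefore

$$F_o\le t_y-p+2y+x<2t_y+2y+3x-a(t_y+y+2x)\le(2-a)(t_y+y+2x).$$

Since $t_y\le O$ and $y+2x\le O$, this is at most $(4-2a)O=(6-2\alpha)O$. $\square$

## B Proofs of Section 4

*Proof of Lemma 4.* Scale so that $x=1$, and let $\theta(y)=\min\{2a(y+1),\,c(y+2)\}$. A *violation* $(y,e)$ is a situation as in the lemma in which $y$ is served at time $e-y$ and $e>\theta(y)$. Since the instance may end there,

$$e+2\le2\alpha(y+1)\qquad\text{and}\qquad e+1\le\beta(y+2). \tag{3}$$

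Suppose that a violation occurs. For $t\ge e-y$ put $y_t=\max\{y,t-2\}$. Call the server *caught* at time $t$ if $-1$ is pending and $t+p_t>\theta(y_t)$.

*Claim 1: The server is caught at time $e-y$.* Otherwise $y_{e-y}=e-y-2$, and so $e\le2a(e-y-1)$ and $e\le c(e-y)$.

Under (ii), the second inequality gives $e\ge cy/\varepsilon\ge16y$. With (3) this yields $y<1/4$, a contradiction.

Under (i), the first inequality gives $e\ge\lambda(y+1)$. Let $B=\max\{6-2\alpha,5/2\}$. Replace $\beta$ by $B>\beta$ in (3), and add the two inequalities with weights $B-1$ and $2$. This gives

$$\lambda\le\frac e{y+1}<\frac{2\alpha(B-1)+2B}{B+1}.$$

For $\alpha\le7/4$, the right-hand side is $3-(B-3)^2/(B+1)\le3\le\lambda$. For $\alpha>7/4$ it is $(6\alpha+10)/7$, which is at most $\lambda$ because $\alpha^2-\alpha\le\alpha_1^2-\alpha_1=4/3$. Both cases are contradictory.

*Claim 2: If the server is caught at time $t$, then $p_t>-1/2$. If moreover we release $(y_t;t)$ and nothing else, it serves this request before $-1$.* After this release, $\mathrm{move}(-1)\oplus\mathrm{move}(y_t)$ serves all requests, so $O\le y_t+2$ and $C\le2y_t+2$. Serving $-1$ first gives

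$$F_o\ge t+p_t+y_t+2\qquad\text{and}\qquad F_c\ge t+p_t+2y_t+2,$$

which violates one of the two ratios. If $p_t\le-1/2$, both inequalities also hold for the other order.

Without further requests the server must eventually reach $-1$. By the two claims, there is a first time $t'>e-y$ at which it is not caught, and $-1$ is still pending then. We have $\theta(y_{t'})\ge t'+p_{t'}\ge e>\theta(y)$, so $t'-2>y$.

Choose $t\in(e-y,t')$ so close to $t'$ that $y':=t-2>y$ and $t+p_t\le\theta(y')+b$, and release $(y';t)$. By Claim 2 the server serves it before $-1$, say at time $e'-y'$. Then $e'\ge t+p_t>\theta(y')$, so $(y',e')$ is again a violation. Moreover,

$$e'\ge t-p_t+2y'\ge4y'+4-\theta(y')-b. \tag{4}$$

Repeat this step. The next request lies at

$$y''\ge e'-y'-2\ge3y'+2-2a(y'+1)-b\ge y'+b,$$

so the positions grow without bound. Dividing (3) and (4) by the position and passing to the limit gives $\beta\ge4-\min\{2a,c\}$. This means $\beta\ge6-2\alpha$ and $\beta\ge5/2$, contradicting both (i) and (ii). $\square$

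A *$v$-configuration* is a situation in which, after rescaling, the time is 1, the server is at $v>0$, the request $(-1;1)$ has just been released, and all requests have the form $(q;|q|)$. To obtain one, release $(1;1)$. It is served at some time $s\le\beta$, at which we release $(-s;s)$. This gives $v\ge1/\beta$.

All requests below have the form $(q;|q|)$. So both tours through the leftmost and the rightmost request serve everything, as Lemma 4 requires.

*Proof of Theorem 5.* Suppose that $\beta<\max\{6-2\alpha,5/2\}$. As $\beta<3$, we obtain a $v$-configuration with $v>1/3$. Before the server reaches $-1$, there is a first time $t>1$ with $p_t=t-1$. It satisfies $2t-1=t+p_t\ge1+v$. Release $(t;t)$.

The server cannot serve $t$ before time $t+1$, or $-1$ before time $2t$. Whichever it serves first, Lemma 4 gives $2t+1\le a(2t+2)$. Hence

$$a\ge\frac{3+v}{4+v}>\frac{10}{13}>\alpha_1-1,$$

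a contradiction. $\square$

For the remaining proofs, let

$$\varphi(t)=\frac{3-c+t/\tau(t)}{2c}.$$

On $t\ge0$ this function is positive and increasing, with slope $1/\tau(t)^2<1/4$. It therefore has a unique fixed point, which is $\kappa$.

*Proof of Theorem 6.* We may assume $3/2<\alpha<2$, since $3/2<g(\beta)<2$ (see Appendix C). Fix $\eta\in(0,0.005)$ and consider a $v$-configuration with $v>3\varepsilon$. The inequality

$$t+p_t+2>c(2t+1) \tag{5}$$

holds at time 1. Without new requests it first fails at some time $t'$ before $-1$ is served. Release $(t;t)$ at a time $t>1$ just below $\min\{t',3\}$.

By (5) and Lemma 4, the server cannot serve $-1$ first. So it serves $t$ first, at some time $s\ge t$. Lemma 4 gives $s+t\le c(2+t)$, that is, $s\le\tau(t)$. This forces $t<2.3$, and hence $t'<3$. By choosing $t$ close enough to $t'$, we thus ensure

$$1+v\le t+p_t\le c(2t+1)-2+\eta. \tag{6}$$

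Releasing $(-s;s)$ creates a configuration with parameter $t/s\ge t/\tau(t)>3\varepsilon$, so we can repeat the step. By (6), the value of $t$ in the next round is at least $\varphi(t)-\eta$. After finitely many rounds, $t\ge\kappa-2\eta$.

In that round we release $(s;s)$ instead of $(-s;s)$. By (6),

$$s\ge2t-p_t\ge(1-2\varepsilon)t+1-\varepsilon-\eta\ge0.87t+0.93>t.$$

If the server serves $s$ before $-1$, Lemma 4 gives $3s-t\le c(2+s)$, or $(2-\varepsilon)s\le t+2c$. This contradicts the preceding bound, because $t\ge1$.

So the server serves $-1$ first, at time at least $s+t+1$. As $s<4$, Lemma 4 applies and gives

$$a\ge\frac{s+t+2}{2s+2}\ge\frac{\tau(t)+t+2}{2\tau(t)+2}.$$

The last expression is continuous and increasing in $t$. Letting $\eta\to0$ yields $\alpha\ge g(\beta)$. $\square$

## C Proofs of Section 5

**Fact 1.** For $\beta\in[\beta_0,2.065]$ and $\alpha=g(\beta)$,

$$1.15<\kappa<1.232,\qquad \tfrac12<\gamma<0.59,\qquad 0.83<a<0.87,\qquad 2b<\mu\le c.$$

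Moreover,

$$2c\kappa=2+\gamma-\varepsilon,\qquad \mu+(1-\varepsilon)\kappa=2c,\qquad \kappa+2b=(2a-1)\tau(\kappa), \tag{7}$$

$$(1-3\varepsilon)\kappa\le1+3\varepsilon,\qquad 1+\gamma+2b\le2a\kappa. \tag{8}$$

*Proof.* The identities (7) restate the definitions. Substituting $\kappa=(1+3\varepsilon)/(1-3\varepsilon)$ into $\varphi(\kappa)=\kappa$ gives

$$9\varepsilon^4+54\varepsilon^3+30\varepsilon^2-30\varepsilon+1=0.$$

This is the equation for $\beta_0$, with $\varepsilon\approx0.034606$. So at $\beta_0$ we have $\kappa=(1+3\varepsilon)/(1-3\varepsilon)<1.232$. As $\varepsilon$ grows, $\varphi$ decreases and hence so does $\kappa$. This proves the first part of (8). At $\varepsilon=0.065$ we have $\varphi(1.15)>1.15$, so $\kappa>1.15$ throughout.

It follows that $2.1<\tau(\kappa)<2.22$. The bounds on $\gamma$, on $b=(\tau(\kappa)-\kappa)/(2\tau(\kappa)+2)$ and on $\mu$ follow, using $(1-\varepsilon)\kappa>1.075>c$. Finally,

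$$3+\gamma\le3+\kappa/2.1\le1.66(\kappa+1)\le2a(\kappa+1),$$

which is the second part of (8). $\square$

**Lemma 12.** *Algorithm 2 satisfies $|p_t|\le\gamma t$ at all times. If a request $(-x;t_x)$ with $x>0$ is pending at time $t$ and $p_t>0$, then $t+p_t\le(1+\gamma)t_x$ or $t-p_t\ge\mu x$.*

*Proof.* The ratio $|p_t|/t$ increases only on a straight outward run to an extreme $v$. Such a run is planned to end no earlier than $|v|/\gamma$. This proves the first statement.

If the server moves left throughout $[t_x,t]$, then $t+p_t\le(1+\gamma)t_x$. Otherwise, since it waits only at the origin, it moves right at a positive position at some time in this interval. It is then running straight to an extreme $u>0$, which it plans to serve before an extreme $w\le-x$. On this run, time minus position equals $A-u\ge\mu x$, and this quantity never decreases. $\square$

*Proof of Lemma 8.* Let $t$ be the current time and $p=p_t$. The order $(u,w)$ is safe if and only if

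$$A\le\beta t_w+\varepsilon D\qquad\text{and}\qquad A\le\alpha t_w-bD+a|u|. \tag{9}$$

First let $w$ be the new extreme, so that $t_w=t$.

If $uw\ge0$, then $D\le t$ and $A\le t+\max\{|u|,|p|\}$. By Fact 1 and Lemma 12, this is at most $2t$ and at most $2at+a|u|$. So (9) holds.

Otherwise, by symmetry, let $u=-x<0<y=w$. As $y\le t$, the second bound in (9) is at least $2at+(2a-1)x$. Both bounds are at least $x+ct$. All terms of $A$ are at most $x+ct$, except possibly $t+p+x$ when $p>0$. So if the order is unsafe, then $p>0$ and one of the following holds:

$$p+(1-\varepsilon)x>ct+\varepsilon y, \tag{10}$$

$$p+2bx>(2a-1)t. \tag{11}$$

Write the release time of $-x$ as $x+\Delta$ with $\Delta\ge0$. We claim that

$$y\le\kappa x+\Delta\qquad\text{and}\qquad t-p\le\max\{(1-\varepsilon)x-2\varepsilon y,\ \mu x\}. \tag{12}$$

*Suppose that (10) holds.* Since $t\ge y$, we get $t-p<(1-\varepsilon)x-2\varepsilon y$. If $t-p\ge\mu x$, then (7) and (8) give $2\varepsilon y<(1-\varepsilon-\mu)x\le2\varepsilon\kappa x$. Otherwise $t+p\le(1+\gamma)(x+\Delta)$ by Lemma 12. Adding $t$ to (10) then gives

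$$2cy<(2+\gamma-\varepsilon)x+(1+\gamma)\Delta\le2c(\kappa x+\Delta).$$

*Suppose that (11) holds.* If $t-p\ge\mu x$, then $2b<\mu$ and $p\le\gamma t$ give

$$p+2bx\le\Big(\gamma+\frac{2b(1-\gamma)}\mu\Big)t=\frac{\kappa+2b}{\tau(\kappa)}\,t=(2a-1)t,$$

a contradiction. Hence $t-p<\mu x$ and $t+p\le(1+\gamma)(x+\Delta)$. Adding $t$ to (11) and using (8) gives

$$2ay<(1+\gamma+2b)x+(1+\gamma)\Delta\le2a(\kappa x+\Delta).$$

This proves (12). For the exchanged order $(y,-x)$, the planned arrival is $y+s$, where

$$s\le\max\{(1-\varepsilon)x-2\varepsilon y,\ \ \mu x,\ \ \mu y/\kappa\}.$$

The conditions (9) become

$$s+(1-\varepsilon)y\le2cx+\beta\Delta\qquad\text{and}\qquad s+2by\le2ax+\alpha\Delta.$$

Insert each of the three bounds on $s$ into the first left-hand side. The result is linear in $y$ with slope in $(0,2)$. By (7) and (8), it is at most $2cx$ at $y=\kappa x$. So the first condition follows from (12).

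For the second condition, (12) and $\mu\le c<\kappa$ give $s\le cx+\Delta$. Therefore $s+2by\le1.49x+1.34\Delta\le2ax+\alpha\Delta$. $\square$

*Proof of Theorem 9.* We treat both objectives at once. Let $(M,r)=(O,c)$ for the open objective and $(M,r)=(C,a)$ for the closed one. Fix a corresponding optimal tour, and let $T(v)$ be the time at which it serves the request $v$. We show by induction that every plan reaches each extreme $v$ by time $T(v)+rM$.

Let $H$ be the length of the convex hull of the requests and the origin. The server stays in this hull. Since $H\le O$ and $2H\le C$, we have $cH\le rM$. Since $T(v)\ge|v|$, the terms $|v|/\gamma$ and $|v|+\mu|w|$ are at most $T(v)+cH$.

Let $u$ be the first or only extreme of a plan made at time $t$. If $u$ is new, then $t+|u-p_t|\le T(u)+H$. Otherwise $t+|u-p_t|$ is at most the arrival time at $u$ in the previous plan. In both cases, $A\le T(u)+rM$.

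Let $w$ be the second extreme, if there is one. If the optimal tour serves $u$ before $w$, then

$$A+D\le T(u)+D+rM\le T(w)+rM.$$

Otherwise $M\ge t_w+D$ in the open case and $M\ge t_w+D+|u|$ in the closed case. The order is safe by Lemma 8, so $A+D\le t_w+rM\le T(w)+rM$. This completes the induction.

Let $v$ be the last extreme of the final plan. Every request is served by the time the server reaches $v$, or at its own release time. Hence $F_o\le O+cO=\beta O$. From $v$ the server returns straight to the origin. An optimal closed tour has $T(v)+|v|\le C$, so $F_c\le C+aC=\alpha C$. $\square$
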